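\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\args}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\DF}{\mathsf{D}^{F}_{\mathsf{IS}}}
\newcommand{\DU}{\mathsf{D}^{?}_{\mathsf{IS}}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\sub}{\mathsf{Sub}}
\newcommand{\conc}{\mathsf{Conc}}
\newcommand{\pia}{\mathsf{PIA}}
\newcommand{\pda}{\mathsf{PDA}}
\newcommand{\opor}{\mathsf{OR}}
\newcommand{\opimp}{\mathsf{IMPLY}}

\begin{document}

\title{A Short Proof of the Characterisation of Fixed and Possible Defeats in Preference-Incomplete Structured Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
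\maketitle

\begin{abstract}
For ASPIC$^+$ frameworks with uncertain preferences, taken as arbitrary relations on arguments, Yuste-Ginel characterised the defeats that occur in all completions and those that occur in some, and gave two families of dependencies that every completion satisfies. We give a short, self-contained proof of the whole statement. Both characterisations follow from one chain of inclusions and one construction. We also show, with a four-argument example, that the expressivity bound conjectured on the basis of this result is false.
\end{abstract}

\sloppy

\section{Introduction}

\paragraph{Context} In ASPIC$^+$ \cite{modgil2013}, preferences among arguments decide which attacks succeed as defeats. An agent who knows the preferences only in part therefore faces several possible abstract frameworks \cite{dung1995}, called completions. Abstract argumentation has its own descriptions of such families. A defeat-incomplete framework lists fixed and uncertain defeats \cite{cayrol2007,baumeister2015}, and dependencies can be added to correlate the uncertain ones \cite{fazzinga2021}. To relate the two levels, one has to read these data off the structured framework.

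\paragraph{Motivation and previous work} The analogous problem for uncertain rules and premises is studied in \cite{yuste2023,proietti2025}. Uncertain preferences were suggested as a source of uncertain defeats in \cite{baumeister2021}. The closest work to ours is that of Yuste-Ginel \cite{yuste2026}, who separates the resulting formalism from several abstract ones. His main technical result \cite[Proposition 7]{yuste2026} has four items. Two characterise the fixed and the possible defeats, and two state that certain disjunctive and implicative dependencies always hold. His proof, the only one we know of, treats the four implications of the characterisations separately. It uses several case distinctions, a nested argument by contradiction and three different witnessing preference relations.

\paragraph{Focus and methodology} We give a simpler proof of that result, with the same hypotheses and conclusions (Theorem \ref{thm:main} in Section \ref{sec:main}). The definition of defeat consults the preference relation twice, once negatively and once positively. We let the two occurrences vary independently. The fixed and the possible defeats are then the two extreme values of a single monotone expression. For a given attacker, the two occurrences concern disjoint sets of pairs, so either extreme is realised by an actual completion.

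Separating positive from negative occurrences is a standard device, familiar from approximation fixpoint theory \cite{denecker2004}, and extremal completions are used for abstract frameworks in \cite{baumeister2015}. We borrow these ideas, but the proof relies only on the definitions. Independently of it, Section \ref{sec:negative} refutes Conjecture 1 of \cite{yuste2026} and recovers the separations of that paper.

\section{Background}

\subsection{Abstract frameworks with uncertain defeats}

\begin{definition}[\cite{dung1995,cayrol2007,baumeister2015}]
An \textbf{argumentation framework} (AF) is a pair $\ang{\args,\D}$ with $\args$ a finite set and $\D\subseteq\args\times\args$. A \textbf{defeat-incomplete AF} (def-IAF) is a triple $\ang{\args,\D^F,\D^?}$ in which $\D^F$ and $\D^?$ are disjoint relations on $\args$. Its \textbf{completions} are the AFs $\ang{\args,\D^*}$ with $\D^F\subseteq\D^*\subseteq\D^F\cup\D^?$.
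\end{definition}

We need only two kinds of dependency.

\begin{definition}[\cite{fazzinga2021,yuste2026}]\label{def:dep}
Let $d$ and $e$ be pairs of arguments. A relation $\D^*$ \textbf{satisfies}
\begin{itemize}
\item $\opor(\{d,e\})$ iff $d\in\D^*$ or $e\in\D^*$;
\item $\opimp(\{d\},\{e\})$ iff $d\notin\D^*$ or $e\in\D^*$.
\end{itemize}
A \textbf{dis-imp-IAF} is a def-IAF together with a set of such dependencies, where $d,e\in\D^?$ and the two pairs in each $\opor$ are converses of each other. Its completions are those completions of the def-IAF that satisfy all the dependencies. It is a \textbf{dis-IAF} if it uses only $\opor$, and an \textbf{imp-IAF} if it uses only $\opimp$.
\end{definition}

\subsection{ASPIC$^+$}

\begin{definition}[\cite{modgil2013}]
An \textbf{argumentation theory} consists of a language $\mathsf{L}$, a contrariness function $\overline{\,\cdot\,}:\mathsf{L}\to\wp(\mathsf{L})$, disjoint sets $\mathsf{R}_s$ and $\mathsf{R}_d$ of strict and defeasible rules, a partial naming function $\mathfrak{n}:\mathsf{R}_d\to\mathsf{L}$, and disjoint sets $\mathsf{K}_n,\mathsf{K}_p\subseteq\mathsf{L}$ of axioms and ordinary premises. A formula $\varphi\in\overline{\psi}$ is a \textbf{contradictory} of $\psi$ if $\psi\in\overline{\varphi}$, and a \textbf{contrary} of $\psi$ otherwise. Every formula has a contradictory.

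\textbf{Arguments}, with their conclusions and subarguments, are generated as follows.
\begin{itemize}
\item Each $\varphi\in\mathsf{K}_n\cup\mathsf{K}_p$ gives an argument $X=[\varphi]$, with $\conc(X)=\varphi$ and $\sub(X)=\{X\}$.
\item A rule $r=\ang{\{\varphi_1,\dots,\varphi_n\},\varphi}$, $n\geq0$, and a choice of an argument $X_i$ concluding each $\varphi_i$ give an argument $X$ with \textbf{top rule} $r$, $\conc(X)=\varphi$ and $\sub(X)=\{X\}\cup\bigcup_i\sub(X_i)$. For defeasible $r$ we write $X=[X_1,\dots,X_n\Rightarrow\varphi]$.
\end{itemize}
The set of arguments is denoted by $\args$ and, as in \cite{yuste2026}, is assumed finite.
\end{definition}

\begin{definition}[\cite{modgil2013}]\label{def:attack}
An argument $X$ \textbf{attacks $Y$ on $Z$} iff $Z\in\sub(Y)$ and one of the following holds:
\begin{itemize}
\item $Z=[\varphi]$ with $\varphi\in\mathsf{K}_p$, and $\conc(X)\in\overline{\varphi}$ (\textbf{undermining});
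\item $Z$ has a defeasible top rule, and $\conc(X)\in\overline{\conc(Z)}$ (\textbf{rebutting});
\item $Z$ has a defeasible top rule $r$, and $\conc(X)\in\overline{\mathfrak{n}(r)}$ (\textbf{undercutting}).
\end{itemize}
The attack is \textbf{preference-independent}, written $\pia(X,Y,Z)$, if it is an undercutting or $\conc(X)$ is a contrary of $\conc(Z)$. Otherwise it is \textbf{preference-dependent}, written $\pda(X,Y,Z)$.
\end{definition}

\begin{definition}[\cite{modgil2013}]
A \textbf{preference relation} is any relation $\leq^*$ on $\args$. We write $X<^*Z$ iff $X\leq^*Z$ and not $Z\leq^*X$. The \textbf{defeat relation} $\D(\leq^*)$ is the set of pairs $\ang{X,Y}$ such that
\begin{equation}\label{eq:defeat}
\exists Z\,\pia(X,Y,Z)\ \lor\ \exists Z\,\big(\pda(X,Y,Z)\land X\not<^*Z\big).
\end{equation}
\end{definition}

\section{ASPIC$^+$ with uncertain preferences}

\subsection{Definitions and an example}

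\begin{definition}[see {\cite[Definitions 10 and 11]{yuste2026}}]
A \textbf{preference-incomplete structured argumentation framework} (pref-ISAF) $\IS$ is an argumentation theory with two disjoint relations $\leq^F$ and $\leq^?$ on its arguments.\footnote{This notion, and its separation from def-IAFs, are credited in \cite{yuste2026} to earlier work (reference 17 there).} Put ${\leq}={\leq^F}\cup{\leq^?}$. A \textbf{preference-completion} is any relation $\leq^*$ with ${\leq^F}\subseteq{\leq^*}\subseteq{\leq}$. The set of \textbf{completions} of $\IS$ is
\[
\com(\IS)=\{\ang{\args,\D(\leq^*)}\mid{\leq^F}\subseteq{\leq^*}\subseteq{\leq}\}.
\]
\end{definition}

As in \cite{yuste2026}, preference-completions need not be reflexive or transitive.

\begin{example}\label{ex:four}
Take the propositional language, with $\varphi\in\overline{\psi}$ iff $\varphi=\lnot\psi$ or $\psi=\lnot\varphi$. Let $\mathsf{K}_p=\{p,\lnot p,\lnot\lnot p\}$ and $\mathsf{R}_d=\{\ang{\{p,\lnot\lnot p\},q}\}$, with no axioms, strict rules or rule names. The arguments are
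\[
A=[\lnot p],\qquad B_1=[p],\qquad B_2=[\lnot\lnot p],\qquad C=[B_1,B_2\Rightarrow q].
\]
The attacks are $\pda(B_i,A,A)$, $\pda(A,B_i,B_i)$ and $\pda(A,C,B_i)$, for $i=1,2$. Let ${\leq^F}=\varnothing$ and ${\leq^?}=\{\ang{A,B_1},\ang{A,B_2}\}$. There are four completions. Each contains $\ang{B_1,A}$ and $\ang{B_2,A}$, and its other defeats are marked by $1$ below.
\[
\begin{array}{c|ccc}
\leq^* & \ang{A,B_1} & \ang{A,B_2} & \ang{A,C}\\ \hline
\{\ang{A,B_1},\ang{A,B_2}\} & 0&0&0\\
\{\ang{A,B_2}\} & 1&0&1\\
\{\ang{A,B_1}\} & 0&1&1\\
\varnothing & 1&1&1
\end{array}
\]
\end{example}

\subsection{Two negative results}\label{sec:negative}

\begin{definition}[\cite{yuste2026}]
Two sets of completions are \textbf{equivalent} iff some bijection between their sets of arguments carries one family of defeat relations onto the other. For classes of frameworks, $\mathsf{X}\preccurlyeq\mathsf{Y}$ means that the set of completions of each member of $\mathsf{X}$ is equivalent to that of some member of $\mathsf{Y}$.
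\end{definition}

Conjecture 1 of \cite{yuste2026} asserts that pref-ISAFs $\preccurlyeq$ dis-imp-IAFs. We refute it using the classical observation that two-literal clauses are preserved by majority (see \cite{schaefer1978}).

\begin{proposition}\label{prop:conj}
pref-ISAFs $\not\preccurlyeq$ dis-imp-IAFs.
\end{proposition}

\begin{proof}
The \emph{majority} of three relations is the set of pairs lying in at least two of them. The majority of three completions of a dis-imp-IAF is again a completion. Indeed, it lies between $\D^F$ and $\D^F\cup\D^?$. Moreover, each dependency in Definition \ref{def:dep} has two disjuncts, so one of them holds in at least two of the three completions, and hence in their majority.

Closure under majority is preserved by equivalence. But in Example \ref{ex:four} the majority of the first three rows is $(0,0,1)$, which is not a row.
\end{proof}

Since def-IAFs, dis-IAFs and imp-IAFs are special dis-imp-IAFs, this contains Propositions 3--5 of \cite{yuste2026}. For the opposite direction we use the witness of that paper.

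\begin{proposition}[{\cite[Proposition 6]{yuste2026}}]\label{prop:reverse}
def-IAFs $\not\preccurlyeq$ pref-ISAFs. Hence $\mathsf{X}\not\preccurlyeq$ pref-ISAFs for every class $\mathsf{X}$ that contains the def-IAFs.
\end{proposition}

\begin{proof}
The def-IAF $\ang{\{a\},\varnothing,\{\ang{a,a}\}}$ has two completions. A pref-ISAF with one argument has only one, because $<^*$ is always empty.
\end{proof}

\subsection{Fixed defeats, possible defeats and dependencies}\label{sec:main}

We come to the main result, whose proof does not use Section \ref{sec:negative}.

\begin{definition}[{\cite[Definition 13]{yuste2026}}]\label{def:cand}
For a pref-ISAF $\IS$, let $\leq^N$ be the complement of $\leq$ in $\args\times\args$, and put
\begin{align*}
\DF=\{\ang{X,Y}\mid{}&\exists Z\,\pia(X,Y,Z)\lor\pda(X,Y,X)\lor{}\\
&\exists Z\,(\pda(X,Y,Z)\land(X\leq^N Z\lor Z\leq^F X))\},\\
\DU=\{\ang{X,Y}\mid{}&\exists Z\,(\pda(X,Y,Z)\land(X\leq^? Z\lor Z\leq^? X))\}\setminus\DF.
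\end{align*}
The set $\Delta^{\opor}_{\IS}$ consists of all $\opor(\{\ang{X,Y},\ang{Y,X}\})$ such that $\pda(X,Y,Y)$, $\pda(Y,X,X)$, $X\leq^?Y$ and $Y\leq^?X$. The set $\Delta^{\opimp}_{\IS}$ consists of all $\opimp(\{\ang{X,Y}\},\{\ang{X,W}\})$ such that $Y\in\sub(W)$.
\end{definition}

\begin{theorem}[{\cite[Proposition 7]{yuste2026}}]\label{thm:main}
For every pref-ISAF $\IS$ and all its arguments $X,Y$:
\begin{enumerate}
\item $X$ defeats $Y$ in every completion iff $\ang{X,Y}\in\DF$.
\item $X$ defeats $Y$ in some completion iff $\ang{X,Y}\in\DF\cup\DU$.
\item Every completion satisfies every dependency in $\Delta^{\opor}_{\IS}$.
\item Every completion satisfies every dependency in $\Delta^{\opimp}_{\IS}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textbf{1} and \textbf{2}.) For relations $P,Q$ on $\args$, let $\D[P,Q]$ be the set of pairs $\ang{X,Y}$ such that, for some $Z$,
\begin{equation}\label{eq:split}
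\pia(X,Y,Z)\ \lor\ \big(\pda(X,Y,Z)\land(Z=X\lor\ang{X,Z}\notin P\lor\ang{Z,X}\in Q)\big).
\end{equation}
This set grows as $P$ shrinks and $Q$ grows. So, for every preference-completion $\leq^*$,
\begin{equation}\label{eq:chain}
\DF=\D[{\leq},{\leq^F}]\ \subseteq\ \D[{\leq^*},{\leq^*}]=\D(\leq^*)\ \subseteq\ \D[{\leq^F},{\leq}]=\DF\cup\DU.
\end{equation}
The first equality is the definition of $\DF$. The second is \eqref{eq:defeat}, since the disjunct $Z=X$ is redundant when $P=Q$. The third follows from the first, since moving $\leq^?$ from $P$ to $Q$ adds exactly the disjuncts $X\leq^?Z$ and $Z\leq^?X$ that define $\DU$.

It remains to show that each of the two outer sets $\D[P,Q]$ in \eqref{eq:chain} agrees with some completion at the given pair $\ang{X,Y}$. Take the pairs that start at $X$ from $P$, and all others from $Q$:
\[
{\leq^*}=\{\ang{U,V}\in P\mid U=X\}\cup\{\ang{U,V}\in Q\mid U\neq X\}.
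\]
Like $P$ and $Q$, this relation lies between $\leq^F$ and $\leq$. For $Z\neq X$ it agrees with $P$ at $\ang{X,Z}$ and with $Q$ at $\ang{Z,X}$, while for $Z=X$ condition \eqref{eq:split} does not depend on $P$ or $Q$. Hence $\ang{X,Y}\in\D[P,Q]$ iff $\ang{X,Y}\in\D[{\leq^*},{\leq^*}]=\D(\leq^*)$.

(\textbf{3}.) As $<^*$ is asymmetric, $X\not<^*Y$ or $Y\not<^*X$. By \eqref{eq:defeat}, one of the attacks $\pda(X,Y,Y)$ and $\pda(Y,X,X)$ therefore gives a defeat.

(\textbf{4}.) If $Y\in\sub(W)$, then $\sub(Y)\subseteq\sub(W)$. Definition \ref{def:attack} involves $Y$ only through the condition $Z\in\sub(Y)$, so a $Z$ that witnesses \eqref{eq:defeat} for $\ang{X,Y}$ also witnesses it for $\ang{X,W}$.
\end{proof}

\paragraph{Discussion} The simplification lies in items 1 and 2, which take up nearly all of the original proof. Item 3 is argued as in \cite{yuste2026}, and item 4 is a standard property of ASPIC$^+$. For the lower bound in \eqref{eq:chain}, our relation $\leq^*$ is close to the witness ${\leq^F}\cup\{\ang{X,Z}\mid\pda(X,Y,Z)\}$ used in \cite{yuste2026} for item 1. That witness has to be shown to be a preference-completion from the assumption $\ang{X,Y}\notin\DF$. Ours is one by construction, and exchanging $P$ and $Q$ gives the witness for item 2.

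Our witness also does not depend on $Y$, so the proof gives slightly more than the statement. For each $X$, there is a single completion in which $X$ has only its fixed defeats, and a single completion in which it has all its possible ones.

\section{Conclusion}

\paragraph{Recap.} The fixed defeats of a pref-ISAF are $\D[{\leq},{\leq^F}]$ and its possible defeats are $\D[{\leq^F},{\leq}]$, and one argument proves both facts. The dependencies of Definition \ref{def:cand} hold in all completions. They do not in general determine the set of completions: by Propositions \ref{prop:conj} and \ref{prop:reverse}, pref-ISAFs and dis-imp-IAFs are incomparable in expressivity.

\paragraph{Future work.} In Example \ref{ex:four}, a defeat of $C$ requires a defeat of $B_1$ or of $B_2$. This points to the implications with disjunctive consequents of \cite{fazzinga2021} as the means of repairing the conjecture. A second question is what replaces items 1 and 2 when preference-completions must be preorders, since combining two relations as we did need not preserve transitivity.

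\begin{thebibliography}{99}

\bibitem{baumeister2021}
D.~Baumeister, M.~J\"arvisalo, D.~Neugebauer, A.~Niskanen, and J.~Rothe.
Acceptance in incomplete argumentation frameworks.
\emph{Artificial Intelligence}, 295:103470, 2021.

\bibitem{baumeister2015}
D.~Baumeister, D.~Neugebauer, and J.~Rothe.
Verification in attack-incomplete argumentation frameworks.
In \emph{Algorithmic Decision Theory (ADT 2015)}, pages 341--358. Springer, 2015.

\bibitem{cayrol2007}
C.~Cayrol, C.~Devred, and M.-C.~Lagasquie-Schiex.
Handling ignorance in argumentation: Semantics of partial argumentation frameworks.
In \emph{ECSQARU 2007}, volume 4724 of \emph{LNCS}, pages 259--270. Springer, 2007.

\bibitem{denecker2004}
M.~Denecker, V.~W.~Marek, and M.~Truszczy\'nski.
Ultimate approximation and its application in nonmonotonic knowledge representation systems.
\emph{Information and Computation}, 192(1):84--121, 2004.

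\bibitem{dung1995}
P.~M.~Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{fazzinga2021}
B.~Fazzinga, S.~Flesca, and F.~Furfaro.
Reasoning over attack-incomplete AAFs in the presence of correlations.
In \emph{Proceedings of KR 2021}, pages 301--311, 2021.

\bibitem{modgil2013}
S.~Modgil and H.~Prakken.
A general account of argumentation with preferences.
\emph{Artificial Intelligence}, 195:361--397, 2013.

\bibitem{proietti2025}
C.~Proietti and A.~Yuste-Ginel.
Expressivity results for structured argumentation frameworks with uncertain rules and premises.
arXiv:2510.18631, 2025.

\bibitem{schaefer1978}
T.~J.~Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of STOC 1978}, pages 216--226. ACM, 1978.

\bibitem{yuste2026}
A.~Yuste-Ginel.
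Some results about the expressivity of preference-incomplete structured argumentation frameworks.
arXiv:2606.23055, 2026.

\bibitem{yuste2023}
A.~Yuste-Ginel and C.~Proietti.
On the instantiation of argument-incomplete argumentation frameworks.
In \emph{7th Workshop on Advances in Argumentation in Artificial Intelligence}, volume 3546 of \emph{CEUR Workshop Proceedings}, 2023.

\end{thebibliography}

\end{document}
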